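# What Is a Sliding Window Worth? Optimal Regret Rates for Local Bandits on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which the learner can move only along the edges of a changing graph. Existing guarantees for general graph sequences ask for connectivity in every sliding time window. We determine how much regret this requirement saves. Let $g(t)$ count the disjoint time intervals up to round $t$ whose edges connect the graph. We give a parameter-free local policy that, on every graph sequence, plays a suboptimal arm in round $t$ with probability $O(1/(1+g(t)))$. If these intervals have average length at most $W(t)$, its regret is $O(\int_1^T W(t)\,dt/t)$. This is optimal among horizon-free policies for every regularly growing, polynomially sublinear $W$. If instead every window of length $W(t)$ is connected, we characterize the attainable rates by an integral test. The sliding window saves at most a factor $\log T\cdot\log\log T\cdot\log\log\log T\cdots$, and exactly this factor for polynomial windows. Logarithmic regret is attainable without the horizon if and only if the sliding window is $O(\log t)$. With a known horizon, it is attainable even for polynomial windows.

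## I. Introduction

In a stochastic multi-armed bandit, a learner pulls one arm per round and sees only that arm's reward. When all arms are always available, the optimal regret has order $\log T$, whether or not the horizon $T$ is known ([3], [4]). A field robot or a network crawler has less freedom, because it can reach only the sites currently linked to its position.

Chakraborty, Rege, Monteleoni and Chen [1] model this by placing the arms on the vertices of a dynamic graph. They prove logarithmic regret, for a known horizon, when the graph's random walk has a fixed stationary distribution and every window of $W$ rounds contains enough well-connected snapshots. They also argue that a structural condition has to be shift-invariant, since the learner may need to travel at a time it cannot predict.

This suggests a quantitative question: *how much regret does the sliding window actually save?* We compare two promises about the graph. One says that every window starting at time $t$ becomes connected within $W(t)$ rounds. The other says only that this has held on average since the start, and it permits much longer outages. We let $W$ grow with time, as in a network whose links become rarer.

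The difficulty comes from revisits. A learner that does not know the horizon must keep leaving its favorite arm to check the others, and an outage may strand it on any such trip. We control this risk with a walk that is *tethered* to the favorite arm. A time-reversal argument bounds the stranded probability whatever the graph does. This gives a guarantee for every graph sequence (Theorem 1), which is optimal under the average promise (Theorem 2). For the sliding promise we characterize the attainable rates (Theorem 3).

Table I lists some consequences. Here $\Pi(T)=\log T\cdot\log\log T\cdots$ is the product of all iterated logarithms that exceed $1$.

**Table I. Optimal regret rates.**

| Window $W(t)$ | On average, $T$ unknown | Sliding, $T$ unknown | Sliding, $T$ known |
|---|---|---|---|
| $\asymp\log^a t$, $0\le a\le1$ | $\log^{1+a}T$ | $\log T$ | $\log T$ |
| $\asymp\log^a t$, $a>1$ | $\log^{1+a}T$ | $\log^aT/\log\log T$ | $\log T$ |
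| $t^\alpha$, $0<\alpha<1$ | $T^\alpha$ | $T^\alpha/\Pi(T)$ | $\log T$ |

Section II sets up the problem, and Section III presents the algorithms and results. The appendices discuss related work and contain all proofs.

## II. Model and Problem Formulation

### A. Bandit learning on dynamic graphs

We use the model of [1]. The arms are $A=\{1,\dots,n\}$ with $n\ge2$. Arm $a$ gives i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. The best arm $a^\star$ is unique, and $\Delta=\min_{a\ne a^\star}(\mu(a^\star)-\mu(a))$.

A sequence of undirected graphs $G_t=(A,E_t)$ is fixed obliviously. In round $t$, the learner sees the neighbors of its position $a_{t-1}$ in $G_t$. It stays or moves to a neighbor, and receives a reward from the resulting arm $a_t$. "Time $s$" means the end of round $s$. For real $T\ge1$, the expected regret is
$$\mathcal R(T)=\sum_{t\le T}\mathbb E[\mu(a^\star)-\mu(a_t)].$$
Policies know $A$ and may randomize. A policy is *horizon-free* if it does not depend on $T$. Logarithms are natural.

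### B. Counting connectivity with and without a window

Call an interval of rounds *connected* if the union of its graphs is connected. Set $\tau_0=0$, and let $\tau_i$ be the first time at which $(\tau_{i-1},\tau_i]$ is connected, or $\infty$ if there is none. These intervals are the *epochs*. The *connectivity clock* is
$$g(t)=\max\{i:\tau_i\le t\}.$$
The learner does not observe this clock.

**Definition 1 (Average and sliding windows).** A *profile* is a nondecreasing function $W:[1,\infty)\to[1,\infty)$ such that $W(t)/t^\beta$ is nonincreasing for some $\beta\in(0,1)$. A graph sequence belongs to

- $\mathcal A(W)$ if $t/(1+g(t))\le W(t)$ for every round $t$;
- $\mathcal S(W)$ if, for every round $t$, the $\lfloor W(t)\rfloor$ rounds starting with $t$ form a connected interval.

Profiles are continuous and satisfy $W(2t)\le2W(t)$. We have $\mathcal S(W)\subseteq\mathcal A(W)$, because the first $t$ rounds of a sequence in $\mathcal S(W)$ are covered by at most $1+g(t)$ epochs of length at most $W(t)$.

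**Definition 2 (Attainable and optimal rates).** A *rate* is a continuous nondecreasing function $f:[1,\infty)\to[1,\infty)$ with $f(T)=O(T^{\beta'})$ for some $\beta'<1$. It is *attainable* on a class if some horizon-free policy has worst-case regret $O(f(T))$ over the class, for each reward instance. It is *optimal* if, in addition, no such policy has worst-case regret $o(f(T))$ for each instance.

Lower bounds are thus statements about a limit superior. Formulas for rates are meant for large $T$.

### C. Scope and model instantiations

The $(W,\rho,\gamma,\pi)$-mixing condition of [1] concerns the *canonical walk* $U_t$, which moves uniformly within the closed neighborhood. It requires a common stationary distribution $\pi$. It also requires an absolute spectral gap of at least $\gamma$ in at least a fraction $\rho$ of every $W$ consecutive rounds. A snapshot with a positive gap is connected. Such sequences therefore lie in $\mathcal S(W)$ for the constant profile $W$, and satisfy $g(t)\ge\rho(t-W)$.

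Our upper bounds allow arbitrary degree changes, and no snapshot need be connected. Our lower bounds use only complete and empty snapshots, for which $U_t$ has a uniform stationary distribution and gap $1$ or $0$. Optimality always refers to growth in $T$. We do not claim optimal dependence on $n$ or $\Delta$.

## III. Tethering, Stranding, and Restarting

Our basic step draws a uniform arm from $A$ and moves there if it is a current neighbor. Its kernel is symmetric:
$$Q_t(u,v)=\frac1n\quad\text{for }uv\in E_t,\qquad Q_t(u,u)=1-\frac{\deg_t(u)}n .$$
The *tethered walk* with home $h$ and parameter $\varepsilon\in(0,1]$ follows $Q_t$ away from $h$. At $h$, it takes a $Q_t$-step with probability $\varepsilon$ and otherwise stays.

### A. TETHER: learning without a window

TETHER runs in levels, and halves $\varepsilon$ from one level to the next. Each level is divided into consecutive *sweeps*. A sweep ends as soon as every arm has been pulled during it. There is no separate navigation phase.

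> **Algorithm 1: TETHER**
>
> For $k=1,2,\dots$:
> 1. Let $h_k$ be the most frequent of the earlier verdicts $b_1,\dots,b_{k-1}$, with ties broken by index.
> 2. From the current position, run the tethered walk with home $h_k$ and $\varepsilon_k=1/(n2^k)$.
> 3. After the $m$-th sweep of this level, average the first $m$ rewards that each arm gave in this level. Put $w_m=\sqrt{\log(2^{12}nm^2)/(2m)}$.
> 4. When one average exceeds all others by more than $2w_m$, record that arm as $b_k$ and end the level.

**Theorem 1 (TETHER on an arbitrary graph sequence).** There is a constant $C_0=O\big(n^3\Delta^{-2}\log^3(2n/\Delta)\big)$ such that, for every graph sequence, initial node and round $t$,
$$\Pr(a_t\ne a^\star)\le\frac{C_0}{1+g(t)} .$$

Level $k$ lasts $O(2^k)$ epochs, so by round $t$ the parameter $\varepsilon$ has typically fallen to $O(1/g(t))$. A single excursion from home can be arbitrarily long. However, the excursions still in progress at time $t$, summed over all departure times, have probability at most $(n-1)\varepsilon$. Appendix D gives the proof.

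**Corollary 1 (Regret of TETHER).** Let $F(T)=\int_1^TW(t)\,dt/t$. Simultaneously for all profiles $W$, TETHER satisfies
$$\mathcal R(T)\le C_0\big(W(1)+F(T)\big)\qquad\text{on }\mathcal A(W).$$
On $(W,\rho,\gamma,\pi)$-mixing sequences, it satisfies $\mathcal R(T)\le W+C_0\rho^{-1}(1+\log T)$.

In the bounds of [1], the window length multiplies $\log T$. Here it is additive, and $\liminf g(t)/t>0$ already gives logarithmic regret. For mixing sequences with regular snapshots, tethering the lazy canonical walk also retains the near-linear dependence on $n$ of [1] (Remark 1).

### B. When outages are unpredictable

Could a policy designed for a particular profile beat TETHER on $\mathcal A(W)$? It cannot.

**Theorem 2 (Optimality under an average window).** For every profile $W$, there is an oblivious random graph sequence, all of whose realizations lie in $\mathcal A(W)$, with the following property. Every horizon-free policy has
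$$\limsup_{T\to\infty}\mathcal R(T)/F(T)>0$$
on one of two fixed Bernoulli instances. Hence $F$ is an optimal rate on $\mathcal A(W)$.

In the construction, a connected round is occasionally followed by a very long outage. The outages are long enough that each exploratory pull costs order $W(t)$ in expectation. They are also so rare that a typical run gains no extra samples from them. The learner therefore pays this price for each of the logarithmically many samples it needs. The proof is in Appendix B.

### C. AUDIT: learning with a known horizon

Under a sliding window, a learner can stay at an arm as long as it likes without losing its way back. It can then collect samples in batches.

> **Algorithm 2: AUDIT($\delta$)**
>
> For $i=1,2,\dots$:
> 1. For each arm in turn, follow $Q_t$ until reaching it. Then stay for $m_i=\lceil2\cdot4^i\log(2^{i+1}n/\delta)\rceil$ rounds and average those rewards.
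> 2. If one average exceeds all others by at least $2^{-i}$, follow $Q_t$ until reaching that arm, and stay there from then on.

**Lemma 1 (Cost of an audit).** On any sequence in $\mathcal S(W)$, start AUDIT($\delta$), with $\delta\in(0,1]$, at any time $s$ and any node. Its expected regret during $(s,s']$ is at most
$$C_1\big(\log(e/\delta)+W(s+1)\big)+\delta(s'-s),$$
where $C_1$ depends only on $n$, $\Delta$ and the profile.

Taking $s=0$ and $\delta=1/T$ gives the following.

**Corollary 2 (Known horizon).** For every profile $W$, AUDIT($1/T$) has regret $O(\log T)$ on $\mathcal S(W)$.

### D. When a sliding window yields a provable gain

A horizon-free learner must repeat its audits, and late audits are expensive. For $1\le x\le y$, define
$$J(f;x,y)=\frac{f(x)}{W(x)}+\int_x^y\frac{df(s)}{W(s)} .$$
This measures how many trips a regret budget $f$ can pay for between times $x$ and $y$.

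**Theorem 3 (Integral test for sliding windows).** A rate $f$ is attainable on $\mathcal S(W)$ if and only if $f(T)=\Omega(\log T)$ and, for some $C>0$,
$$\liminf_{t\to\infty}J\big(f;\,t,\,te^{Cf(t)}\big)>0. \tag{1}$$

By time $t$, the learner can afford $O(f(t))$ samples of an inferior arm. These justify staying away from it only until time $te^{O(f(t))}$, so another trip must be paid for by then. This gives necessity (Appendix B). For sufficiency, we restart AUDIT at random times that spread the cost of a trip over this range (Appendix E).

Formally, let $\Pi(t)=1$ for $t\le e$ and $\Pi(t)=\log t\cdot\Pi(\log t)$ for $t>e$.

**Corollary 3 (The value of a sliding window).** The following hold on $\mathcal S(W)$.

1. For every profile, no horizon-free policy has regret $o(F(T)/\Pi(T))$ on all instances.
2. If $W(t)=t^\alpha$ with $0<\alpha<1$, then $T^\alpha/\Pi(T)$ is optimal.
3. The rate $\log T$ is attainable if and only if $W(t)=O(\log t)$.
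4. If $W(t)\asymp\log^at$ with $a>1$, then $\log^aT/\log\log T$ is optimal.

Thus TETHER, which knows nothing about windows, cannot be beaten by more than order $\Pi(T)$ by any horizon-free policy designed for $\mathcal S(W)$.

## IV. Conclusion

The number of connected epochs governs horizon-free regret on a dynamic graph. One local policy has regret $O(\sum_{t\le T}1/(1+g(t)))$ on every sequence, and this is optimal for every average-window profile. Requiring connectivity in every window saves at most a product of iterated logarithms. Knowing the horizon can save much more, reducing polynomial regret to logarithmic regret. The optimal dependence of $C_0$ on $n$ remains open, as do the exact rates for windows of length $t^{1-o(1)}$.

## Appendix A. Related work and positioning

The closest work is [1], which supplies the model and the sliding-window condition. Its counterexamples isolate the best arm for a constant fraction of the horizon. In our terms, they keep $g(t)=0$ for that long, so they are consistent with Theorem 1. The companion paper [2] treats Erdős–Rényi and edge-Markovian graphs with a known horizon, and lists anytime algorithms as future work. Bandits on a fixed, known graph are studied in [5]. None of these papers gives rates in terms of the connectivity clock or for growing windows.

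A second literature restricts switching. A sequence of complete and empty graphs is a bandit with lock-up periods, a model introduced in [6]. Batched bandits let the learner choose when to update ([7], [8]), and [10] allows switching costs that vary from switch to switch. It is known that a horizon-free policy with sublinear regret needs unboundedly many switches [9], and that knowing the horizon can improve regret tails [11]. Theorems 2 and 3 determine the cost of these forced switches when the environment controls the opportunities to make them.

Several of our tools have established origins. The kernel $Q_t$ is a maximum-degree walk, used on dynamic graphs in [12]. Hitting times under a common stationary distribution are studied in [13] and [14]. Lemma 3 adapts the sorted-cut argument of [15, Lemma 4] to a weighted, killed walk. Lemma 5 is a time-inhomogeneous form of the reversal argument behind Kac's return-time formula [16].

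On the statistical side, exploration with probability of order $1/t$ appears in [4]. Our stopping tests are standard [17], and the change of measure follows [3]. Restarts on rapidly growing schedules are analyzed in [18], and randomly shifted schedules are familiar from online search [19]. Iterated logarithms of the kind in $\Pi$ also arise in unbounded search [20].

## Appendix B. Why faster rates fail

We use two Bernoulli instances. In the first, arm $1$ has mean $1/2$ and all other arms have mean $1/4$. In the second, the mean of arm $2$ is raised to $3/4$. We write $\Pr,\mathcal R$ for the first and $\Pr',\mathcal R'$ for the second. Every suboptimal pull costs at least $1/4$.

Each reward from arm $2$ has likelihood ratio at least $1/3$. Fix the graph sequence, and let $E$ be an event determined by the first $s$ rounds. If arm $2$ is pulled at most $N$ times in those rounds on $E$, then
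$${\Pr}'(E)\ge3^{-N}\Pr(E). \tag{2}$$

### 1. Average windows

*Proof of Theorem 2.* The function $t/W(t)$ is continuous, strictly increasing and unbounded, and is at most $1$ at $t=1$. Let $\psi$ be its inverse. For $i\ge1$, put
$$V_i=\frac{\psi(i)}i=W(\psi(i)),\qquad \ell_i=\Big\lfloor\frac{\sqrt i\,(V_i-1)}4\Big\rfloor .$$
Both sequences are nondecreasing, and $V_i\ge1$.

**The graph sequence.** Block $i$ consists of one complete snapshot followed by $\zeta_i\ell_i$ empty snapshots, where $\zeta_i\in\{0,1\}$ is defined as follows. Take independent coins $\zeta_i^\circ\sim\mathrm{Bernoulli}(i^{-1/2})$. Fix $i_0\ge2$ with $\sum_{i\ge i_0}e^{-\sqrt i/6}\le1/8$. Call $i$ *live* if $i\ge i_0$ and $\sum_{j<i}\zeta_j\le3\sqrt i$. Set $\zeta_i=\zeta_i^\circ$ if $i$ is live, and $\zeta_i=0$ otherwise.

We always have $\sum_{j\le i}\zeta_j\le4\sqrt i$. Block $i$ therefore ends by time $i+4\sqrt i\,\ell_i\le\psi(i)$. Each round $t$ in it has $g(t)=i\ge t/W(t)$, so every realization lies in $\mathcal A(W)$.

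The sum $\sum_{j<i}\zeta_j^\circ$ has mean at most $2\sqrt i$. By the Chernoff bound, it exceeds $3\sqrt i$ with probability at most $e^{-\sqrt i/6}$. Hence all $i\ge i_0$ are live with probability at least $7/8$.

**The price of a pull.** The learner plays a single arm $x_i$ throughout block $i$, chosen independently of $\zeta_i^\circ$. Given the history through this choice, a live block has expected length
$$1+\frac{\ell_i}{\sqrt i}\ge1+\frac{V_i-1}4-\frac1{\sqrt i}\ge\frac{V_i}4 .$$
Let $p_i=\Pr(i\text{ live},\,x_i\ne1)$ and $p_i'=\Pr'(i\text{ live},\,x_i\ne2)$. Then
$$\mathcal R(\psi(m))+\mathcal R'(\psi(m))\ge\frac1{16}\sum_{i\le m}(p_i+p_i')V_i. \tag{3}$$
Since $W(t)/t^\beta$ is nonincreasing, $(\psi(i)/\psi(i-1))^{1-\beta}\le i/(i-1)$. Consequently,
$$F(\psi(m))\le F(\psi(1))+\sum_{i=2}^mV_i\log\frac{\psi(i)}{\psi(i-1)}=O\Big(\sum_{i\le m}\frac{V_i}i\Big). \tag{4}$$

Suppose both regrets are $o(F)$. By (3) and (4), for each $\eta>0$ the partial sums of $(p_i+p_i'-\eta/i)V_i$ are bounded above. The weights $1/V_i$ are positive and nonincreasing. Summation by parts therefore shows that the partial sums of $p_i+p_i'-\eta/i$ are bounded above too. Thus
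$$\sum_{i\le m}(p_i+p_i')=o(\log m). \tag{5}$$

**Too few samples.** By (5), $\sum_ip_i/\sqrt i$ converges. Choose $i_1\ge i_0$ with $\sum_{i\ge i_1}p_i/\sqrt i\le1/8$. Let $E_m$ be the event that

- every $i\in[i_0,m]$ is live;
- no $i\in[i_1,m]$ has both $x_i\ne1$ and $\zeta_i=1$;
- at most $\frac12\log m$ live indices $i\le m$ have $x_i\ne1$.

Each of the first two conditions fails with probability at most $1/8$. The third fails with probability $o(1)$, by (5) and Markov's inequality. So $\Pr(E_m)\ge1/2$ for large $m$.

On $E_m$, arm $2$ is pulled at most $\psi(i_1)+\frac12\log m$ times in the first $m$ blocks. Moreover, for large $m$, at least $m/2$ of these blocks are live and have $x_i=1$. Applying (2) conditionally on the coins gives
$$\sum_{i\le m}p_i'\ge\frac m2\,{\Pr}'(E_m)\ge\frac14\,3^{-\psi(i_1)}\,m^{1-(\log3)/2}.$$
Since $\log3<2$, this contradicts (5). ∎

### 2. Sliding windows

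Let $z_1=1$ and $z_{i+1}=z_i+\lfloor W(z_i)\rfloor$. The *flash sequence* is complete in the rounds $z_i$ and empty otherwise. It lies in $\mathcal S(W)$, because the window starting at any $t\in(z_i,z_{i+1}]$ contains $z_{i+1}$.

Integration by parts gives
$$J(f;x,y)=\frac{f(y)}{W(y)}+\int_x^yf(s)\,d\Big(\frac{-1}{W(s)}\Big). \tag{6}$$
We use (6) to define $J$ for step functions as well. It shows that $J$ is linear and monotone in its first argument. For the regret on the first instance, it gives
$$J(\mathcal R;x,y)=\frac14\sum_{r\le y}\frac{\Pr(a_r\ne1)}{W(\max\{r,x\})}. \tag{7}$$

**Lemma 2 (Forced departures).** Let $f$ be a rate. Suppose a horizon-free policy has $\mathcal R,\mathcal R'\le Kf$ on the flash sequence. Then $f(T)=\Omega(\log T)$, and there is $C>0$ such that
$$J\big(\mathcal R;t,te^{Cf(t)}\big)\ge\frac1{32}\qquad\text{for all large }t.$$

*Proof.* Let $E$ be the event that at most $16Kf(t)$ rounds up to $t$ are spent off arm $1$. Markov's inequality gives $\Pr(E)\ge3/4$. For large $t$, arm $1$ is pulled at least $t/2$ times on $E$. By (2),
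$$Kf(t)\ge\mathcal R'(t)\ge\frac{3t}{32}\,3^{-16Kf(t)}.$$
Since $f(t)=O(t^{\beta'})$, this forces $f(t)=\Omega(\log t)$. This step uses a single horizon, so it also applies to policies that know $T$.

Choose $C$ with $C(1-\beta')\ge16K\log3$, and put $y=te^{Cf(t)}$. Suppose that, with probability at least $1/2$, only arm $1$ is played during $(t,y/2]$. The intersection of this event with $E$ has probability at least $1/4$. By (2),
$$Kf(y/2)\ge\mathcal R'(y/2)\ge\frac{y/2-t-1}{16}\,3^{-16Kf(t)}.$$
This gives $y^{1-\beta'}=O(3^{16Kf(t)})$. But $y^{1-\beta'}\ge t^{1-\beta'}3^{16Kf(t)}$, a contradiction for large $t$.

So, with probability at least $1/2$, the learner is off arm $1$ throughout some block $[z_i,z_{i+1})$ that meets $(t,y/2]$. For large $t$, such a block satisfies $t<z_{i+1}\le2z_i\le y$. It has at least $W(z_i)/2$ rounds, and each of its rounds $r$ has $W(\max\{r,t\})\le2W(z_i)$. Now (7) gives $J(\mathcal R;t,y)\ge\frac14\cdot\frac12\cdot\frac14$. ∎

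Since $J(\mathcal R;t,y)\le KJ(f;t,y)$, Lemma 2 proves necessity in Theorem 3.

## Appendix C. Technical lemmas

For a tethered walk with parameter $\varepsilon$, put $Z=n-1+1/\varepsilon$.

**Lemma 3 (Hitting under a tether).** Suppose the tethered walk is at its home $h$ at time $s$, and $(s,s']$ contains $m$ disjoint connected intervals. For $b\ne h$, the probability that it avoids $b$ during $(s,s']$ is at most
$$\sqrt n\,\exp\Big(-\frac m{2n^2Z}\Big).$$
Taking $\varepsilon=1$, the bound applies with $Z=n$ to the $Q_t$-walk started at any node other than $b$.

*Proof.* Put $\omega(h)=1/\varepsilon$ and $\omega(v)=1$ for $v\ne h$. Use the inner product $\langle x,x'\rangle=\sum_v\omega(v)x(v)x'(v)$ and its norm. The tethered kernel is
$$P_t=I-\tfrac1n\,\mathrm{diag}(\omega)^{-1}\mathcal L_t,$$
where $\mathcal L_t$ is the Laplacian of $G_t$. It is self-adjoint. Since $0\preceq\mathcal L_t\preceq nI$ and $\omega\ge1$, its spectrum lies in $[0,1]$.

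Let $\omega(v)x_t(v)$ be the probability of being at $v$ at time $t$ without having visited $b$. By reversibility, $x_t$ is obtained from $P_tx_{t-1}$ by setting coordinate $b$ to zero. Using $\|P_tx\|^2\le\langle x,P_tx\rangle$, we get
$$\|x_{t-1}\|^2-\|x_t\|^2\ge\frac1n\sum_{uv\in E_t}\big(x_{t-1}(u)-x_{t-1}(v)\big)^2. \tag{8}$$

Consider one connected interval. Order the vertices by their values $y_1\ge\dots\ge y_n=0$ at its start, with $b$ last. For each $i<n$, select the first round of the interval in which an edge crosses between the first $i$ vertices and the rest, and select one such edge. Before that round, values on the upper side remain at least $y_i$, and values on the lower side remain at most $y_{i+1}$.

Suppose the same round and edge are selected for a set $I$ of cuts. The difference across that edge is then at least
$$y_{\min I}-y_{\max I+1}\ge\sum_{i\in I}(y_i-y_{i+1}).$$
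Its square is at least $\sum_{i\in I}(y_i-y_{i+1})^2$. Summing (8) over the interval, the squared norm falls by at least
$$\frac1n\sum_{i<n}(y_i-y_{i+1})^2\ge\frac{y_1^2}{n^2}.$$
The squared norm at the start was at most $Zy_1^2$. Each connected interval therefore multiplies it by at most $1-1/(n^2Z)$, and by (8) no round increases it.

Finally, $\|x_s\|^2=\varepsilon$ and $Z\varepsilon\le n$. The avoidance probability is at most $\sqrt Z\,\|x_{s'}\|$ by Cauchy–Schwarz. ∎

For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

**Lemma 4 (Length of a sweep).** Assume there are infinitely many epochs. Start a sweep of the tethered walk with $\varepsilon=1/(n2^k)$ at any time $s$ and any node. Its ending time $s'$ satisfies
$$\|g(s')-g(s)\|_2=O\big(2^kn^3\log^2(2n)\big).$$

*Proof.* Let $H=\lceil n^2Z\log(4n)\rceil+1$. For any time $r$, the interval $(r,\tau_{g(r)+H}]$ contains at least $H-1$ complete epochs.

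Fix an arm $b$, start at time $r$, and let one round pass. Until it reaches home, the walk follows $Q_t$. By Lemma 3 and $Z\ge n$, it is at home within $H$ further ticks of the clock with probability at least $1/2$. From there, it reaches $b$ within $H$ more ticks with probability at least $1/2$. So $b$ is pulled during $(r,\tau_{g(r)+3H}]$ with probability at least $1/4$.

Iterating and taking a union bound over $b$ gives
$$\Pr\big(g(s')-g(s)>3Hj\big)\le n(3/4)^j.$$
Hence the norm is $O(H\log(2n))$. The claim follows from $Z\le n2^{k+1}$. ∎

**Lemma 5 (Unfinished excursions).** For every graph sequence, node $h$ and round $t$,
$$\sum_{s=1}^t\ \sum_{v_s,\dots,v_t\ne h}Q_s(h,v_s)\prod_{r=s+1}^tQ_r(v_{r-1},v_r)\le n-1 .$$

*Proof.* Fix $v_t\ne h$, and run a chain from $v_t$ with the kernels $Q_t,Q_{t-1},\dots,Q_1$. By symmetry, each summand is the probability that this chain follows $v_t,\dots,v_s$ and then visits $h$ for the first time. These events are disjoint, so their probabilities sum to at most $1$. There are $n-1$ choices of $v_t$. ∎

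## Appendix D. Proofs of the main results for TETHER

*Proof of Theorem 1.* Fix $t$. We may replace all graphs after round $t$ by complete graphs, so that there are infinitely many epochs. Generate the rewards of each level from a separate independent table. The number $M_k$ of sweeps in level $k$ and the verdict $b_k$ depend only on table $k$. The pairs $(M_k,b_k)$ are therefore i.i.d.

**Verdicts.** A wrong verdict requires some $m$-sample average to deviate from its mean by more than $w_m$. By Hoeffding's inequality, this has probability at most
$$\sum_{m\ge1}\frac{2n}{2^{12}nm^2}\le2^{-10}.$$
A wrong home $h_k$ requires at least $(k-1)/2$ wrong verdicts. Hence
$$\Pr(h_k\ne a^\star)\le2^{k-1}\,2^{-5(k-1)}=16^{-(k-1)}. \tag{9}$$
If $w_m\le\Delta/4$ and all $m$-sample deviations are less than $\Delta/4$, the stopping test succeeds. So $\Pr(M_k>m)\le2ne^{-m\Delta^2/8}$ whenever $w_m\le\Delta/4$. This gives $\|M_k\|_2=O(\Delta^{-2}\log(2n/\Delta))$.

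**Progress of the levels.** Let $S_k$ be the value of $g$ when level $k$ ends. Conditionally on the tables, the homes and the numbers of sweeps are fixed, and Lemma 4 applies to each sweep. Minkowski's inequality gives
$$\|S_k\|_2\le D\,2^k,\qquad D=O\big(n^3\Delta^{-2}\log^3(2n/\Delta)\big).$$

We may assume $g(t)\ge2$. Put $q=\lfloor g(t)/2\rfloor$ and $s_0=\tau_q$. Let $\kappa$ be the level in force in round $s_0+1$. If $\kappa\le k$, then $S_k\ge q$. Thus
$$\Pr(\kappa\le k)\le\min\{1,\ D^24^k/q^2\}. \tag{10}$$
Multiplying by $2^{-k}$, summing, and splitting the sum at $2^k=q/D$ yields
$$\mathbb E[2^{-\kappa}]\le4D/q. \tag{11}$$

**Three ways to be away from $a^\star$.** If $a_t\ne a^\star$, one of the following occurs.

(i) *Some round in $(s_0,t]$ has a wrong home.* By Cauchy–Schwarz, (9) and (10), this has probability at most
$$\sum_k\Pr(h_k\ne a^\star,\ \kappa\le k)\le\sum_{k\ge1}4^{-(k-1)}\frac{D2^k}q=\frac{4D}q .$$

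(ii) *The home is $a^\star$ throughout $(s_0,t]$, and the learner avoids $a^\star$ throughout $[s_0,t]$.* Every step of such a path uses $Q_r$. The interval contains at least $q$ epochs. By Lemma 3, the probability is at most
$$\min\big\{1,\sqrt n\,e^{-q/(2n^3)}\big\}=O\big(n^3\log(2n)/q\big).$$

(iii) *The home is $a^\star$ throughout $(s_0,t]$, and the learner leaves it in some round $s\in(s_0,t]$ without returning by time $t$.* Fix $s$ and the subsequent path $v_s,\dots,v_t\ne a^\star$. The home and level in each round are determined by the preceding history, and the parameter in round $s$ is at most $\varepsilon_\kappa$. Successive conditioning bounds the probability of this path, jointly with correct homes, by
$$\mathbb E[\varepsilon_\kappa]\;Q_s(a^\star,v_s)\prod_{r=s+1}^tQ_r(v_{r-1},v_r).$$
By Lemma 5 and (11), the sum over $s$ and all paths is at most $(n-1)\mathbb E[\varepsilon_\kappa]\le4D/q$.

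Adding the three bounds and using $q\ge(1+g(t))/4$ proves the theorem. ∎

*Proof of Corollary 1.* Sum Theorem 1 over $t$. On $\mathcal A(W)$ we have $1/(1+g(t))\le W(t)/t$, and the latter is nonincreasing, so its sum is at most $W(1)+F(T)$. For mixing sequences, bound the regret of the first $W$ rounds by $W$, and use $g(t)\ge\rho(t-W)$ afterwards. ∎

**Remark 1 (Regular snapshots).** The proof uses only the symmetry of $Q_t$ and the conclusion of Lemma 3. If every snapshot is regular, we may replace $Q_t$ by the symmetric, positive semidefinite kernel $(I+U_t)/2$.

Let $\gamma_t$ be the absolute spectral gap of $U_t$, and write $x=x_{t-1}$, with unweighted mean $\bar x$. Since $x(b)=0$, the loss in (8) is now at least
$$\frac{\gamma_t}2\sum_v(x(v)-\bar x)^2\ge\frac{\gamma_t}4\max_vx(v)^2\ge\frac{\gamma_t}{4Z}\|x\|^2 .$$
Redefine an epoch to end when its gaps sum to at least $1$. Lemma 3 then holds for these epochs with $n^2$ replaced by $4$, and $1+g(t)\ge\frac12\sum_{s\le t}\gamma_s$. On $(W,\rho,\gamma,\pi)$-mixing sequences, this variant therefore satisfies
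$$\mathcal R(T)\le W+O\Big(\frac{n\log^3(2n/\Delta)}{\rho\gamma\Delta^2}\,(1+\log T)\Big).$$

## Appendix E. Proofs of the main results for sliding windows

*Proof of Lemma 1.* Generate the rewards used in the averages from a table independent of the walk. The number $N$ of passes and the selected arm depend only on this table.

A wrong selection requires a deviation of at least $2^{-i-1}$ in some pass $i$. By Hoeffding's inequality, this has probability at most $\sum_in\cdot\delta/(2^in)=\delta$.

If $2^{-i}\le\Delta/2$, continuing beyond pass $i$ requires a deviation of at least $\Delta/4$. Thus $\Pr(N>i)\le2n\exp(-4^i\Delta^2/4)$ for such $i$. Every exponential moment of $N$ is therefore bounded uniformly in $\delta$. The total sampling time $Y=n\sum_{i\le N}m_i$ is $O(8^N\log(e/\delta))$.

There are $nN+1$ journeys. Divide a journey that starts at time $r_0$ into windows $(r_j,r_{j+1}]$, where $r_{j+1}=r_j+\lfloor W(r_j+1)\rfloor$. Each window is connected. By Lemma 3, given the past and the table, the journey needs more than $m$ windows with probability at most $\sqrt n\,e^{-m/(2n^3)}$.

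Let $X$ be the total number of windows used by all journeys, counting partial ones, and put $\lambda=1/(4n^3)$. For some $B$ depending only on $n$,
$$\mathbb E[e^{\lambda X}\mid\text{table}]\le B^{nN+1}. \tag{12}$$

Choose $s_1\ge1$ with $2W(s_1)/s_1\le\lambda/2$. Put $\bar s=\max\{s,s_1\}$ and $\eta=2W(\bar s)/\bar s\le\lambda/2$. A window starting at time $r$ ends by $(1+\eta)\max\{r,\bar s\}$. The learner therefore settles at the selected arm at a time $s_{\rm end}\le(\bar s+Y)e^{\eta X}$. Using $e^u-1\le ue^u$ and $X\le(2/\lambda)e^{\lambda X/2}$, we get
$$s_{\rm end}-\bar s\le\big(Y+2W(\bar s)X\big)e^{\eta X}\le\Big(Y+\frac{4W(\bar s)}\lambda\Big)e^{\lambda X}.$$
By (12) and the moment bounds on $N$,
$$\mathbb E[s_{\rm end}-s]=O\big(\log(e/\delta)+W(s+1)\big).$$
After $s_{\rm end}$, regret accrues only if the selection is wrong. This adds at most $\delta(s'-s)$. ∎

*Proof of Theorem 3.* Necessity follows from Lemma 2. For sufficiency, choose $c>0$ with $f(t)\ge c\log t$ for all $t\ge1$, and put $\Phi(t)=te^{Cf(t)}$. Increasing $C$ preserves (1), so we may assume $cC\ge2$. Then
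$$f(\Phi(t))\ge2f(t). \tag{13}$$
Choose $c_0>0$ and $t_0\ge1$ such that $J(f;t,\Phi(t))\ge2c_0$ for all $t\ge t_0$.

**Candidate restart times.** Define
$$\Theta_0=\{t\ge1:f(t)\ge c_0W(t)\},\qquad\Lambda(t)=\frac1{c_0}\int_1^t\frac{df(s)}{W(s)} .$$
Draw $\xi$ uniformly from $(0,1)$. Let $\Theta_1$ be the set of times at which $\Lambda$ first reaches one of the levels $\xi,\xi+1,\xi+2,\dots$. Averaging over $\xi$ gives
$$\mathbb E\sum_{\theta\in\Theta_1,\ \theta\le T}W(\theta)=\int_1^TW\,d\Lambda\le\frac{f(T)}{c_0}. \tag{14}$$

The set $\Theta=\Theta_0\cup\Theta_1$ is closed. It meets $[t,\Phi(t)]$ for every $t\ge t_0$. Indeed, if $t\notin\Theta_0$, the bound on $J$ gives $\Lambda(\Phi(t))-\Lambda(t)>1$, so this interval contains a point of $\Theta_1$.

**Thinning.** Put
$$\theta_1=\min\big(\Theta\cap[t_0,\infty)\big),\qquad\theta_{j+1}=\max\big(\Theta\cap[\theta_j,\Phi(\theta_j)]\big).$$
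We claim that $\theta_{j+1}>\theta_j$. Otherwise, the closed set $\Theta$ would miss $(\theta_j,\Phi(\theta_j)+\eta)$ for some $\eta>0$. By continuity of $\Phi$, it would then miss $[t,\Phi(t)]$ for $t$ slightly above $\theta_j$, which is impossible.

Maximality of $\theta_{j+1}$ now gives $\theta_{j+2}>\Phi(\theta_j)$. By (13), $f(\theta_{j+2})\ge2f(\theta_j)$. Hence $\theta_j\to\infty$ and
$$\sum_{\theta_j\le T}f(\theta_j)\le4f(T). \tag{15}$$
Using (15) for the points in $\Theta_0$ and (14) for the others,
$$\mathbb E\sum_{\theta_j\le T}W(\theta_j)\le\frac{5f(T)}{c_0}. \tag{16}$$

**The policy.** Stay put until time $\theta_1\le\Phi(t_0)$. During the rounds in $(\theta_j,\theta_{j+1}]$, run a fresh copy of AUDIT($1/\Phi(\theta_j)$), and abandon it when the segment ends.

The segment has at most $\Phi(\theta_j)$ rounds, and $\log\Phi(\theta_j)=O(f(\theta_j))$. By Lemma 1, its expected regret given $\xi$ is $O(f(\theta_j)+W(\theta_j))$, uniformly over $\mathcal S(W)$. Summing over $\theta_j\le T$ and using (15) and (16) gives $\mathcal R(T)=O(f(T))$. ∎

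*Proof of Corollary 3.* We first note that
$$\int_x^{e^x}\frac{ds}{s\,\Pi(s)}=1\qquad\text{for all }x\ge1. \tag{17}$$
This holds at $x=1$, and the derivative in $x$ vanishes because $\Pi(e^x)=x\,\Pi(x)$.

*Part 1.* Let $f_0=F/\Pi$. Since $F(t)\le W(t)\log t$, we have $f_0\le W$. Since $\Pi$ is nondecreasing, $f_0'(s)\le W(s)/(s\,\Pi(s))$ almost everywhere. By (17), $J(f_0;t,e^t)\le2$.

Suppose both regrets on the flash sequence are $o(f_0)$. Apply Lemma 2 with the rate $f=1+F$. For large $t$ we have $te^{Cf(t)}\le e^t$, and (7) is nondecreasing in $y$. By (6),
$$\frac1{32}\le J(\mathcal R;t,e^t)\le o(1)\cdot J(f_0;t,e^t)=o(1),$$
a contradiction.

*Part 2.* Let $f(t)=t^\alpha/\Pi(t)$. The product $\Pi(t)$ has $o(\log t)$ factors. Each contributes at most $1/\log t$ to $t\,\Pi'(t)/\Pi(t)$. So $\Pi(t)=t^{o(1)}$, and $f$ is eventually increasing.

Put $x=t^{\alpha/2}$. For large $t$ we have $te^{f(t)}\ge e^x\ge t$. By (6) and (17),
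$$J\big(f;t,te^{f(t)}\big)\ge\alpha\int_t^{e^x}\frac{ds}{s\,\Pi(s)}\ge\alpha\Big(1-\frac{\log t}{\Pi(x)}\Big)\longrightarrow\alpha .$$
Theorem 3 shows that $f$ is attainable. Since $F(T)\asymp T^\alpha$, Part 1 shows that it is optimal.

*Part 3.* For $f(t)=1+\log t$, we have $f(te^{Cf(t)})=(1+C)f(t)$. Hence
$$\frac{f(t)}{W(t)}\le J\big(f;t,te^{Cf(t)}\big)\le(1+C)\frac{f(t)}{W(t)}.$$
So (1) holds exactly when $W(t)=O(\log t)$.

*Part 4.* Put $u=\log t$ and $f(t)=u^a/\log u$. For every fixed $C>0$,
$$J\big(f;t,te^{Cf(t)}\big)\asymp\frac1{\log u}+\int_u^{u+Cu^a/\log u}\frac{dv}{v\log v}.$$
The right side tends to $\log a>0$, so $f$ is attainable by Theorem 3. The left side is also bounded above. If both regrets on the flash sequence were $o(f)$, then (6) would give $J(\mathcal R;t,te^{Cf(t)})\to0$ for every $C$, contradicting Lemma 2. ∎
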